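# Sharp Thresholds for a Joint Model of Many Longitudinal Biomarkers with One Shared Latent Process and a Time-to-Event Outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correlated longitudinal biomarkers are often pooled through one latent process that enters a Cox model. We determine when the association parameter can be estimated from $n$ subjects and any number $J$ of biomarkers, whose unknown loadings have squared norm at least $\omega$. We assume normal errors, a fixed number (at least two) of randomly timed planned visits, independent censoring, no covariates, an association bounded away from zero, and uniform tail and continuity bounds. Put $\rho=\min(1,\omega,n\omega^2/J)$. For a smooth Gaussian latent process, uniformly consistent estimation is possible if and only if $n\rho\to\infty$. For a Gaussian process that may be rough, the condition is $n\rho^2\to\infty$. For a process that may be both rough and nonnormal, it is $n\rho^L\to\infty$ for every $L$. With $\omega$ fixed, these conditions read $J=o(n^2)$, $J=o(n^{3/2})$ and $J\le n^{1+o(1)}$. In the Gaussian reduced rank spline model with fixed knots, the minimax rate is $(n\rho)^{-1/2}$. The association can therefore remain estimable when no dynamic prediction rule can guarantee a nonvanishing gain. The lower bounds follow from a general theorem for one-factor models with an observed outcome, in which the $L$th latent moments have their own threshold at $J=n^{1+1/L}$.

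**Key words:** Dynamic prediction; Joint model; Minimax rate; Moment matching; Weak factor.

## 1 Introduction

Follow-up studies often measure several biomarkers from one biological pathway at a few irregular visits. Investigators want to know how strongly the pathway drives a clinical event and whether the biomarkers can predict that event. Li et al. (2021) considered two chemokines in lung transplant recipients. They let the biomarkers load on one reduced rank Gaussian process, modeled by splines, and linked that process to the event by a Cox model. Longitudinal factor models are now also fitted to large molecular panels (Jaoua et al., 2026), where each biomarker may carry little signal and all loadings must be learned.

Likelihood methods for joint models go back to Wulfsohn and Tsiatis (1997), and Yao (2007) introduced functional principal components into them. The large sample theory of Zeng and Cai (2005) and Li et al. (2021) holds the measurement model fixed. Simulations suggest that normality of the latent process matters little (Song et al., 2002; Li et al., 2021). Hsieh et al. (2006) and Rizopoulos et al. (2008) explain this when each subject has much longitudinal information. These results do not say how far pooling can be pushed, or which assumptions matter at that limit.

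The closest high-dimensional results concern linear models. Bai and Ng (2006) assume strong factors. Bing et al. (2022) obtain normal limits in latent factor regression when the signal strength exceeds $J/\sqrt n$, up to logarithms. Fan et al. (2024) allow much weaker factors, but stay above the threshold at which principal components begin to work (Baik et al., 2005; Paul, 2007). For linear regression, Kong and Valiant (2018) and Verzelen and Gassiat (2018) showed that explained variance can be estimated when prediction is impossible.

This paper gives necessary and sufficient conditions for estimating the association in the shared latent process model. We work with normal errors, random visits, independent censoring and no covariates, under the bounds in Section 2.1. When the total signal in the panel is fixed and the loadings are otherwise arbitrary, the results are as follows.

| Latent process | Goal | Attainable exactly when |
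|---|---|---|
| Gaussian, reduced rank splines | Root-$n$ estimation | $J=O(n)$ |
| Gaussian, smooth | Consistent estimation | $J=o(n^2)$ |
| Gaussian, possibly rough | Consistent estimation | $J=o(n^{3/2})$ |
| Possibly rough and nonnormal | Consistent estimation | $J\le n^{1+o(1)}$ |

The main tool is a moment matching theorem for factor models with unknown loadings. Moment matching is well established for independent observations (Cai and Low, 2011; Bandeira et al., 2020; Wu and Yang, 2020). Here, averaging over the loadings makes the subjects dependent. The usual second moment comparison with pure noise (Perry et al., 2018) also fails, because the outcome can make both hypotheses easy to distinguish from noise. We interpolate between the two latent laws and take a second moment conditionally on all latent values. Moving a second moment calculation to the space of hidden variables is similar in spirit to Sohn and Wein (2025).

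Section 2 gives the model, estimators and theorems. Section 3 constructs the models that are hardest to tell apart. Section 4 discusses limitations. Proofs are in the Appendix.

## 2 MODEL AND ESTIMATION METHODS

### 2.1 The Joint Model

The $n$ subjects are independent and identically distributed. Subject $i$ has a latent process $X_i(t)$, $t\in[0,\tau]$. At a visit at time $t$ we observe the $J$-vector
$$Y_i(t)=\beta X_i(t)+\epsilon_i(t),\tag{1}$$
where the errors are independent $N_J(0,\Sigma)$ across visits. Given the latent path, the event time $T_i$ has hazard
$$\lambda_0(t)\exp\{\gamma X_i(t)\}.\tag{2}$$
We also observe $\tilde T_i=\min(T_i,C_i)$, $\Delta_i=I(T_i\le C_i)$ and the times of the visits that take place.

Li et al. (2021) fix the scale by setting one loading to 1. Here no particular biomarker is known to be informative, so we set $\operatorname{Var}X(0)=1$ and choose the sign so that $\gamma>0$. Thus $e^\gamma$ is the hazard ratio per baseline standard deviation.

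Fix $m\ge2$ and a constant $M$ that is sufficiently large in terms of $m$ and $\tau$. We use the following conditions.

**(C1)** Each subject has $m$ planned visit times, drawn independently from an $M$-Lipschitz density $g$ on $[0,\tau]$ with $1/M\le g\le M$. A visit takes place if it precedes $\tilde T_i$. Also $C_i\le\tau$ and $P(C_i=\tau)\ge1/M$. The planned times, the errors, $C_i$ and $(X_i,T_i)$ are mutually independent.

**(C2)** $\|\Sigma\|_{\rm op}\le1$ and $\|\beta\|^2\ge\omega>0$.

**(C3)** Both $\gamma$ and $\lambda_0$ lie in $[1/M,M]$, and $\lambda_0$ is $M$-Lipschitz. The process is measurable, $E\exp\{X(t)^2/M\}\le2$ and $E\{X(s)-X(t)\}^2\le M|s-t|$.

**(C4)** $X$ is Gaussian.

**(C5)** The mean $\mu(t)$ of $X$ is $M$-Lipschitz. Its covariance has continuous partial derivatives up to order two, all bounded by $M$.

**(C6)** $X(t)=b(t)^\top\theta+b(t)^\top\Theta\alpha$, where $b$ is a fixed B-spline basis and $\alpha$ is a normal vector of any dimension.

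These define four nested classes $\mathcal D\supset\mathcal G\supset\mathcal S\supset\mathcal R$. The distribution-free class $\mathcal D$ satisfies (C1)–(C3). The Gaussian class $\mathcal G$ adds (C4), the smooth class $\mathcal S$ further adds (C5), and the reduced rank class $\mathcal R$ further adds (C6). Class $\mathcal R$ has the latent structure of Li et al. (2021). Class $\mathcal G$ also allows rough components, as in the stochastic process models of Henderson et al. (2000).

The sequences $J=J_n$ and $\omega=\omega_n$ are arbitrary. They enter the results only through
$$\rho=\min\{1,\ \omega,\ n\omega^2/J\}.\tag{3}$$

### 2.2 Estimation and Its Limits

Let $h$ be the marginal hazard of $T$, $H$ its integral and $\hat H$ the Nelson–Aalen estimator. For $s\le t$ put
$$G(s,t)=E\{X(s)\mid T=t\}-E\{X(s)\mid T>t\}.$$
Differentiation gives
$$\partial_tE\{X(s)\mid T>t\}=-h(t)G(s,t).\tag{4}$$
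For a bandwidth $\delta$, let $I_a=((a-1)\delta,a\delta]$. For $a\le b$, let $\bar Y(a,b)$ be the average of $Y$ over the visits in $I_a$ of subjects at risk at $b\delta$.

Split the sample in half. On the first half compute $\hat\beta=\bar Y(1,1)-\bar Y(1,2)$, using a small fixed bandwidth $\delta_0$. On the second half, reduce each visit to the score $z=\hat\beta^\top Y/\|\hat\beta\|$. Letting the outcome choose a score is a familiar idea (Bair et al., 2006). With a possibly different bandwidth $\delta$, compute on the second half:

* $\hat G_{ab}=\{\bar z(a,b-1)-\bar z(a,b)\}/\{\hat H(b\delta)-\hat H((b-1)\delta)\}$, for $a<b$;
* the sample covariance $\hat v$ of pairs of scores, one in $I_1$ and one in $I_2$, from the same subject at risk at $2\delta$;
* the cumulants $\hat k_l$ of the empirical distribution of the scores in $I_1$ of subjects at risk at $\delta$.

For the two Gaussian classes, define
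$$\hat\gamma_{\mathcal S}^2=\log\left\{1+\frac{\hat G_{12}-2\hat G_{13}+\hat G_{23}}{\hat H(\delta)\hat G_{12}}\right\},\qquad \hat\gamma_{\mathcal G}=\frac{\hat G_{12}}{\sqrt{\hat v}},\tag{5}$$
with $\delta=1/\log(n\rho)$ and $\delta=1/\log(n\rho^2)$ respectively. An undefined estimate is set to 1. The first estimator uses only means. It reads $\gamma$ from the speed at which high-risk subjects leave the risk set, the effect that also identifies frailty models (Elbers and Ridder, 1982). The estimator for $\mathcal D$ uses the cumulants and is given in the Appendix.

Call $\gamma$ *estimable* over a class if some sequence of estimators satisfies $\sup P(|\hat\gamma-\gamma|>a)\to0$ for every $a>0$, the supremum being over that class.

**Theorem 1.** *For arbitrary sequences $J_n$ and $\omega_n$, the parameter $\gamma$ is estimable*

*(a) over $\mathcal S$, or over $\mathcal R$, if and only if $n\rho\to\infty$;*

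*(b) over $\mathcal G$ if and only if $n\rho^2\to\infty$;*

*(c) over $\mathcal D$ if and only if $n\rho^L\to\infty$ for every integer $L\ge1$.*

*Moreover, if $n\rho^2\to0$, then $\gamma$ is not estimable over the members of $\mathcal D$ that have rank one and satisfy (C5).*

**Theorem 2.** *If $n\rho\to\infty$, the minimax rate over $\mathcal R$ is*
$$(n\rho)^{-1/2}\asymp\frac1{\sqrt n}+\frac1{\sqrt{n\omega}}+\frac{\sqrt J}{n\omega}.$$
*That is, some estimator has error $O_p\{(n\rho)^{-1/2}\}$ uniformly over $\mathcal R$. Conversely, for some $c>0$ and all large $n$, every estimator has $\sup_{\mathcal R}P\{|\hat\gamma-\gamma|\ge c(n\rho)^{-1/2}\}\ge1/4$.*

For highly correlated biomarkers $\omega$ is of order $J$, so the root-$n$ rate holds in $\mathcal R$ for panels of any size. It persists down to $\omega\asymp\max(1,\sqrt{J/n})$.

The lower bounds rest on a result that is not specific to survival data. Let $(w_i,x_i)$ be independent with a common law, where $w_i$ is any outcome and $x_i\in\mathbb R^m$ is latent. We observe $w_i$ and the $m\times J$ matrix
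$$Y_i=x_i\beta^\top+\epsilon_i,\qquad\|\beta\|^2\ge\omega,\tag{6}$$
where the errors are independent standard normal variables.

Let $P$ and $Q$ be two laws of $(w,x)$ with the same $w$-marginal and with $E\exp(|x|^2/M_1)\le2$ under both. Put $\nu_w=Q(\cdot\mid w)-P(\cdot\mid w)$ and
$$A(w)=\int e^{|z|^2/(4M_1)}\,|\nu_w|(dz),\qquad A_*=\{EA(w)^4\}^{1/4}<3.$$
The laws *agree below order $L$* if, for almost every $w$, the measure $\nu_w$ integrates every polynomial of degree less than $L$ to zero.

**Theorem 3.** *In model (6), suppose that $P$ and $Q$ agree below order $L\ge1$. Put $r=\max(\rho,1/n)$.*

*(a) There are $c,C>0$, depending only on $m$, $L$ and $M_1$, with the following property. If $r\le c$, the two error probabilities of any test of $P$ against $Q$, each maximized over $\|\beta\|^2\ge\omega$, sum to at least*
$$3/4-CA_*(nr^L)^{1/2}.$$

*(b) Suppose that $P$ and $Q$ are fixed, $L\ge2$, they do not agree below order $L+1$, and $E(x\mid w)$ is not almost surely zero. If $n\rho^L\to\infty$, some test has error probabilities tending to zero uniformly over $\|\beta\|^2\ge\omega$.*

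For fixed $\omega$, the threshold for the $L$th conditional moments is therefore $J=n^{1+1/L}$.

### 2.3 Dynamic Prediction

Fix $0<s<t\le\tau$ and consider a new subject who is event-free at $s$. Let $D=I(T\le t)$ and $p_0=P(T\le t\mid T>s)$. A prediction $\hat p\in[0,1]$ may use the training data and the new subject's visits before $s$. Its improvement in Brier score over the biomarker-free prediction is
$$\mathrm{Gain}(\hat p)=p_0(1-p_0)-E\{(D-\hat p)^2\mid T>s,\ \text{training data}\}.$$

**Theorem 4.** *Fix a latent process, hazard and design satisfying (C1) and (C3), and let $n\ge2$.*

*(a) If $\Sigma=I$, every rule, even one that knows everything except $\beta$, satisfies*
$$\inf_{\|\beta\|^2\ge\omega}E\,\mathrm{Gain}(\hat p)\le C(\rho+n^{-1}\log n).$$

*(b) Suppose that $n\rho\to\infty$ and $\int_0^sg(u)\operatorname{Cov}\{X(u),D\mid T>s\}\,du\ne0$. Then some rule has $\mathrm{Gain}(\hat p)\ge c\rho$ with probability tending to one, uniformly under (C2). Here $c>0$ depends on the fixed model.*

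For example, let $\omega=1$ and $n\ll J\ll n^2$. The hazard ratio is then estimable over $\mathcal R$, although no rule can guarantee a nonvanishing gain in prediction.

## 3 ILLUSTRATION: MODELS THAT ARE HARD TO TELL APART

Say that two latent models *match below order $L$* if, after each process is multiplied by a constant in $[1,2]$, they give the same value to
$$E\{X(s_1)\cdots X(s_l)I(T>t)\},\qquad 0\le l<L,\quad s_1,\dots,s_l\le t\le\tau.$$

Give both models the same design and take $\Sigma=I$. Let $w$ contain $(\tilde T,\Delta)$ and the observed visit times. Let $x$ contain the rescaled latent values at those visits, padded with zeros. Adding pure noise for the missed visits gives an equivalent experiment of the form (6).

By (C1), the two laws of $(w,x)$ agree below order $L$. The rescaling constants can be absorbed into $\beta$ without violating (C2). By Jensen's inequality, $E\exp(2|x|^2/M_1)\le2$ with $M_1=8mM$. If the association parameters are $\gamma_1$ and $\gamma_2$, Theorem 3(a) shows that for $r\le c$ every estimator has
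$$\sup P\{|\hat\gamma-\gamma|\ge|\gamma_1-\gamma_2|/2\}\ge3/8-CA_*(nr^L)^{1/2}.\tag{7}$$

**Example 1 (normal random intercept).** Let $X(t)=\alpha\sim N(0,1)$ and $\gamma\in[1,2]$. Define the cumulative baseline hazard $\Lambda_\gamma$ by $E\exp\{-\Lambda_\gamma(t)e^{\gamma\alpha}\}=e^{-t}$. It is smooth in $(\gamma,t)$ and has a positive time derivative. These models belong to $\mathcal R$ and match below order 1.

Given $w$, the density of $\alpha$ is proportional to $\exp\{-\alpha^2/2+\Delta\gamma\alpha-\Lambda_\gamma(\tilde T)e^{\gamma\alpha}\}$. The $\gamma$-derivative of this density is bounded by $Ce^{-\alpha^2/2+C|\alpha|}$. Hence $A_*\le C|\gamma_1-\gamma_2|$.

**Example 2 (a small Brownian component).** Start from the normal random intercept model with $\gamma=1$ and a small constant marginal hazard $h_0$. For each $\theta\in[1/4,1/2]$, Lemma 4 constructs a member of $\mathcal G$ with $\gamma=\sqrt\theta$ that matches it below order 2. Its log hazard has covariance
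$$\theta-h_0\theta(e-e^\theta)\max(s,t)+O(h_0^{3/2}).$$
To first order, this is a random intercept plus a time-reversed Brownian motion. By (7), when $n\rho^2\to0$, every estimator that is uniformly consistent over $\mathcal R$ fails under this model for some loadings.

**Example 3 (two latent classes).** Let $B$ be Bernoulli$(1/2)$ and $X(t)=u(t)(2B-1)$, with $u(0)=1$. Suppose the marginal hazard is $h_0$. Then $p(t)=P(B=1\mid T>t)$ solves
$$p'=-h_0F(p,2\gamma u),\qquad F(p,v)=\frac{pe^v}{1-p+pe^v}-p.$$
Conversely, any solution with $p(0)=1/2$ is realized by giving class $B=0$ the hazard $h_0/(1-p+pe^{2\gamma u})$.

The ratio $F(1/2,2u)/F(1/2,u)=1+1/\cosh u$ has a nonzero derivative at $u=1$. Call its value there $c_1\in(1,2)$. By the implicit function theorem,
$$F\{1/2+c_1(p-1/2),\,2u\}=c_1F(p,u)$$
defines a smooth function $u=u(p)$ near $p=1/2$. For small $h_0$, solve $p'=-h_0F\{p,u(p)\}$ on $[0,\tau]$. This gives a model with $\gamma=1/2$.

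With the same $u(t)$, the function $1/2+c_1(p-1/2)$ solves the equation for $\gamma=1$. Since $E\{X(s)\mid T>t\}=u(s)\{2p(t)-1\}$, the two models match below order 2. Both have rank one and satisfy (C3) and (C5).

**Example 4 (any number of matching moments).** Fix $L\ge3$. Let $\pi_1$ be uniform on $2L$ equally spaced points, with mean 0 and variance 1. These points lie in $[-2,2]$. Define weights $\pi_\gamma$ on them by
$$\pi_\gamma[x^l]=\pi_1[x^l],\qquad\pi_\gamma[x^le^{\gamma x}]=\pi_1[x^le^x],\qquad0\le l<L,$$
where $\pi[f]=\int f\,d\pi$. By Rolle's theorem, a nonzero combination of the functions $x^l$ and $x^le^{\gamma x}$ has at most $2L-1$ real zeros. The system is therefore invertible, and $\pi_\gamma$ is a probability distribution for some $\gamma\in(1,2)$ close to 1.

Let $X$ start from $\pi_\gamma$ and jump from $x$, at rate $e^4-e^{\gamma x}$, to a fresh draw from $\pi_\gamma$. Take $\lambda_0=1$. Condition (C3) holds with $M$ independent of $L$.

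Up to the event time, this model can be generated by a Poisson clock of rate $e^4$. At each ring, the event occurs with probability $e^{\gamma x-4}$, and otherwise $X$ is redrawn. Given the ring times, $E\{X(s_1)\cdots X(s_l)I(T>t)\}$ is a product. Each completed gap contributes $\pi_\gamma[x^j(1-e^{\gamma x-4})]$ and the current gap contributes $\pi_\gamma[x^j]$, where $j$ counts the times $s_1,\dots,s_l$ in that gap. The models for 1 and for $\gamma$ therefore match below order $L$.

## 4 DISCUSSION

For the questions studied here, a panel with unknown loadings is worth about as much as one biomarker with signal-to-noise ratio $\rho$. Assumptions on the latent process decide how many moments of that biomarker are needed. When $\rho$ is bounded below, the association is estimable without normality. When $1/n\ll\rho\ll1/\sqrt n$, it is estimable in the model of Li et al. (2021), but no estimator is consistent across smooth rank-one processes with unspecified score distributions. The robustness seen in their simulations cannot extend to that class in this range.

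The results have limitations. The lower bounds are worst-case over the loadings, and sparsity or a known informative biomarker can improve on them. The estimators use only early follow-up and are designed to establish thresholds. We have not studied their finite sample behavior or limit distributions, and we make no claim about the maximum likelihood estimator.

Two questions remain open. For smooth nonnormal processes, Theorem 1 places the critical exponent of $J$ between $1$ and $3/2$ without determining it. For several latent pathways, the thresholds are not known.

## Appendix

Constants $c,C>0$ may depend on $m$, $\tau$, $M$ and the spline basis, but not on $n$, $J$, $\beta$ or $\Sigma$. Probability statements are uniform over the class in question.

### A.1 Lemmas

**Lemma 1.** *Suppose that (C2) holds and $n\rho\to\infty$. Let $\hat\beta=\hat a\beta+\hat s\epsilon$ with $\epsilon\sim N(0,\Sigma)$, where $\hat a\ge c$ and $\hat s^2\le C/n$ with probability tending to one. Then $\kappa=\beta^\top\hat\beta/\|\hat\beta\|\ge c'\sqrt\rho$ with probability tending to one.*

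**Proof of Lemma 1.** Put $B=\|\beta\|^2$, so that $nB\to\infty$. Then $\hat s\beta^\top\epsilon=O_p(\sqrt{B/n})=o_p(B)$. Chebyshev's inequality gives $P(\|\epsilon\|^2>2J+nB)\le2/(nB)$. Thus, with probability tending to one,
$$\kappa\ge\frac{\hat aB/2}{\hat a\sqrt B+C\sqrt{B+J/n}}\ge\frac{c''B}{\sqrt{B+J/n}}\ge c'\sqrt\rho.\qquad\square$$

For Gaussian $X$, let $U=\gamma(X-\mu)$ have covariance $K$. Put
$$W(t)=e^{U(t)-K(t,t)/2},\qquad\lambda(t)=\lambda_0(t)e^{\gamma\mu(t)+K(t,t)/2},\qquad\Gamma=\gamma G.$$
The conditional survival function is $S_t=\exp(-\int_0^t\lambda W)$. For $f\ge0$ define $\Phi_K(f)=E\exp(-\int fW)$ and
$$\varphi_t(u_1,\dots,u_j)=\Phi_K\big(\lambda1_{[0,t]}e^{K(u_1,\cdot)+\dots+K(u_j,\cdot)}\big).$$
We write $\varphi_t$ when $j=0$.

**Lemma 2.** *For continuous covariances $K$ and $K'$, we have $e^{-\|f\|_1}\le\Phi_K(f)\le1$ and*
$$|\Phi_K(f)-\Phi_K(f')|\le E\Big|\int(f-f')W\Big|\le\|f-f'\|_1,\qquad|\Phi_K(f)-\Phi_{K'}(f)|\le\|f\|_1\|K-K'\|_\infty.\tag{A.1}$$
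*Also $h(t)=\lambda(t)\varphi_t(t)/\varphi_t$ and $\Gamma=K-N$, where*
$$N(s,t)=\int_0^tK(s,u)R(u,t)\lambda(u)\,du,\qquad R(u,t)=e^{K(u,t)}\frac{\varphi_t(u,t)}{\varphi_t(t)}-\frac{\varphi_t(u)}{\varphi_t}.\tag{A.2}$$
*Over $\mathcal S$, the functions $h$, $R$ and $\Gamma$ are uniformly Lipschitz, $h\ge c$, and for $s\le t$,*
$$\Gamma(s,t)=\gamma^2+(s+t)\,\partial_sK(0,0)-\gamma^2h(0)(e^{\gamma^2}-1)t+O(t^2).\tag{A.3}$$

**Proof of Lemma 2.** The bounds on $\Phi_K$ and the first part of (A.1) follow from $EW=1$, Jensen's inequality and the Lipschitz property of $e^{-x}$ on $[0,\infty)$.

For the second part, interpolate linearly between the covariances as in Kahane (1985). The normalization of $W$ cancels the diagonal term, so the derivative along the interpolation is
$$\tfrac12\iint(K'-K)(u,v)f(u)f(v)E\{W(u)W(v)e^{-\int fW}\}\,du\,dv.$$
This is Gaussian integration by parts for finite sums, and it extends to integrals by approximation. Now use $x^2e^{-x}\le x$.

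Weighting the law by $W(u)$ shifts $U$ by $K(u,\cdot)$. Hence $E\{W(u)S_t\}=\varphi_t(u)$ and $E\{W(u)W(t)S_t\}=e^{K(u,t)}\varphi_t(u,t)$. This gives the formula for $h$. Integration by parts gives
$$E\{U(s)S_t\}=-\int_0^tK(s,u)\lambda(u)\varphi_t(u)\,du,\tag{A.4}$$
$$E\{U(s)W(t)S_t\}=K(s,t)\varphi_t(t)-\int_0^tK(s,u)\lambda(u)e^{K(u,t)}\varphi_t(u,t)\,du.$$
Divide by $\varphi_t$ and $\varphi_t(t)$ respectively and subtract to obtain (A.2).

The Lipschitz claims follow from (A.1) and (C5). Finally, $K(0,0)=\gamma^2$, $R(u,t)=e^{\gamma^2}-1+O(t)$ and $\lambda(u)=h(0)+O(t)$. Taylor expansion of the symmetric function $K$ gives (A.3). $\square$

Let $\bar f_{ab}$ be the average of $f(s,t)$ over $I_a\times I_b$ with weight $g(s)h(t)$. Let $d\ge1$ bound the spline degree. Call $[0,(2d+2)\delta]$ the window, and let $F_g$ be the distribution function of a planned visit given that it falls there. In the next lemma, norms are suprema over the window and $1\le a\le d+1<b\le2d+2$.

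**Lemma 3.** *Let $\delta$ be fixed and sufficiently small. For any two members of $\mathcal R$, the second marked by primes, and any real $c_0$,*
$$|\gamma-\gamma'|\le C_\delta\eta,\qquad\eta=\max_{a,b}|\bar\Gamma_{ab}-c_0\bar\Gamma'_{ab}|+\|H-H'\|+\|F_g-F_g'\|.$$
*Each model uses its own weights in these averages.*

**Proof of Lemma 3.** We may assume that $\eta$ is small. Since $\bar\Gamma_{ab}=\gamma^2+O(\delta)$, we then have $1/C\le c_0\le C$. Below, constants in $O(\cdot)$ are free of $\delta$, while those in $O_\delta(\cdot)$ may depend on it.

Take the window inside the first knot interval. There $K$ and $K'$ are polynomials of degree at most $d$ in each variable. Let $\Pi f$ be the polynomial of this type with the same averages $\bar f_{ab}$ as $f$, using the weights of the first model.

For uniform weights $\Pi$ is well defined, because a univariate polynomial with zero mean on $d+1$ disjoint intervals has $d+1$ zeros. After rescaling time, the actual weights are uniform up to a factor $1+O(\delta)$. Hence $\|\Pi f\|\le C\max|\bar f_{ab}|$ for small $\delta$.

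Since $\Gamma'$ is Lipschitz, integration by parts shows that changing the weights changes its averages by $O_\delta(\eta)$. Therefore
$$\mathcal E:=K-c_0K'=\Pi(N-c_0N')+O_\delta(\eta).\tag{A.5}$$

Put $D_K=\|K-K'\|$ and $\Lambda=\int\lambda$. By (C5), $W$ has bounded expected total variation on the window. So (A.1) and integration by parts show that corresponding $\varphi$ terms differ by $O(\delta D_K+\|\Lambda-\Lambda'\|)$. Since $d\Lambda=\{\varphi_t/\varphi_t(t)\}\,dH$ with a Lipschitz ratio,
$$\|\Lambda-\Lambda'\|\le C\eta+C\delta(\delta D_K+\|\Lambda-\Lambda'\|).$$
Thus $\|\Lambda-\Lambda'\|=O(\eta+\delta^2D_K)$. Each $\varphi$ term is $1+O(\delta)$, so $R-R'=e^K-e^{K'}+O(\delta D_K+\eta)$. Consequently
$$\begin{aligned}N-c_0N'&=\int K(R-R')\,d\Lambda+\int KR'\,d(\Lambda-\Lambda')+\int\mathcal ER'\,d\Lambda'\\&=\int_0^tK(s,u)\{e^{K(u,t)}-e^{K'(u,t)}\}\,d\Lambda(u)+O(\delta^2D_K+\delta\|\mathcal E\|+\eta).\end{aligned}\tag{A.6}$$
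With (A.5), this gives $\|\mathcal E\|\le C\delta D_K+C_\delta\eta$.

Let $\chi=\gamma^2-\gamma'^2$. Compare $K-K'=(1-1/c_0)K+\mathcal E/c_0$ with its value at the origin. This gives $K-K'=\chi+O(\delta|\chi|+\|\mathcal E\|)$. For small $\delta$ it follows that
$$D_K\le2|\chi|+C_\delta\eta,\qquad K-K'=\chi+O(\delta|\chi|)+O_\delta(\eta).$$
Insert this in (A.6) and (A.5). Since $\Pi$ fixes the function $t$,
$$\mathcal E(s,t)=\gamma^2h(0)A_0\chi\,t+O(\delta^2|\chi|)+O_\delta(\eta),\qquad A_0=\int_0^1e^{\gamma'^2+v\chi}\,dv\ge1.$$
But $\mathcal E(0,\delta)=\mathcal E(\delta,0)$ by symmetry. Hence $c\delta|\chi|\le C\delta^2|\chi|+C_\delta\eta$, which proves the lemma. $\square$

**Lemma 4.** *For small fixed $h_0$, the models of Example 2 exist and match one another below order 2. For the pair indexed by $\theta$ and $\theta'$, we have $A_*\to0$ as $\theta'\to\theta$.*

**Proof of Lemma 4.** Let $\mathbb B$ be the Banach space of functions on $\{0\le s\le t\le\tau\}$ for which $K$, $\partial_sK$, $\partial_tK$ and $\partial_s\partial_tK$ are continuous up to the boundary. Its norm is the sum of the four suprema. Extend these functions symmetrically to the square. Put $c_\theta=\theta(e-e^\theta)>0$ and
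$$\mathcal C_\theta=\{(K,\lambda)\in\mathbb B\times C[0,\tau]:\ \|K-(\theta-h_0c_\theta t)\|_{\mathbb B}\le h_0^{3/2},\ \|\lambda-h_0\|_\infty\le h_0^{7/4}\}.$$

*Positive definiteness.* Let $a(u)=\partial_tK(0,u)$ and $j(u)=(\partial_s-\partial_t)K(u,u)$, and let $k$ be the symmetric extension of $\partial_s\partial_tK$. Then
$$K(s,t)=K(0,0)+\int_0^sa+\int_0^ta+\int_0^{s\wedge t}j+\int_0^s\!\!\int_0^tk.$$
Indeed, for $s\le t$ both sides agree at $s=0$ and have the same $s$-derivative.

For a finitely supported signed measure $\sigma$, put $\sigma_0=\sigma[0,\tau]$ and $f(u)=\sigma(u,\tau]$. On $\mathcal C_\theta$ the representation gives
$$\iint K\,d\sigma\,d\sigma\ge\tfrac\theta2\sigma_0^2-Ch_0|\sigma_0|\|f\|_2+(c_\theta h_0-Ch_0^{3/2})\|f\|_2^2.$$
For small $h_0$ this is positive unless $\sigma=0$. So each such $K$ is a strictly positive definite covariance.

*Bounds on $N$.* Differentiating (A.2) gives
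$$\partial_tN(s,t)=K(s,t)R(t,t)\lambda(t)+\int_0^tK(s,u)\,\partial_tR(u,t)\lambda(u)\,du.$$
The $s$-derivatives of $N$ and $\partial_tN$ are obtained by replacing $K(s,\cdot)$ with $\partial_sK(s,\cdot)$. With $f_t(v)=\lambda(v)e^{K(u,v)+K(v,t)}$,
$$\frac d{dt}\varphi_t(u,t)=-f_t(t)\varphi_t(u,t,t)-\int_0^tf_t(v)\,\partial_tK(v,t)\,\varphi_t(u,t,v)\,dv.$$
The other $\varphi$ terms have analogous derivatives.

Consider covariances in a bounded subset of $\mathbb B$ and functions $0\le\lambda\le2h_0$. By (A.1), $R$ and $\partial_tR$ are continuous, bounded and Lipschitz in $(K,\lambda)$ on this set. Hence
$$\|N-N'\|_{\mathbb B}\le C(h_0\|K-K'\|_{\mathbb B}+\|\lambda-\lambda'\|_\infty).\tag{A.7}$$
If also $K=\theta+O(h_0)$ in $\mathbb B$, then $R=e^\theta-1+O(h_0)$ and $\partial_tR=O(h_0)$. In that case
$$N=\theta(e^\theta-1)\int_0^t\lambda+O(h_0^2)\quad\text{in }\mathbb B.\tag{A.8}$$
The starting model has $K=1$ and $\lambda=h_0+O(h_0^2)$, so its function $\Gamma$ is $\Gamma_1=1-(e-1)h_0t+O(h_0^2)$.

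*A fixed point.* Consider the map
$$(K,\lambda)\mapsto\big(\theta\Gamma_1+N,\ h_0\varphi_t/\varphi_t(t)\big).$$
By (A.8), its components are $\theta-h_0c_\theta t+O(h_0^{7/4})$ and $h_0+O(h_0^2)$. It therefore maps $\mathcal C_\theta$ into itself. By (A.1) and (A.7), it has Lipschitz constant $O(h_0^{1/2})$ in the norm $\|K\|_{\mathbb B}+h_0^{-1/2}\|\lambda\|_\infty$. So it has a fixed point. The same Lipschitz bound holds between different sets $\mathcal C_\theta$, so the fixed point is continuous in $\theta$.

At the fixed point, $h=h_0$, $\Gamma=\theta\Gamma_1$ and $K(0,0)=\theta$. Put $\tilde X=\tilde\mu+U/\theta$, choosing $\tilde\mu(s)$ so that $E\{\tilde X(s)\mid T>s\}$ equals its value in the starting model. By (4), $E\{\tilde X(s)\mid T>t\}$ then agrees with the starting model for all $t\ge s$.

The process $X=\sqrt\theta\tilde X$ has unit baseline variance and association $\sqrt\theta$. The functions $K$, $\lambda$ and, by (A.4), $\tilde\mu$ are Lipschitz. Thus (C3) holds for large $M$.

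*Continuity.* Given $w$, the unpadded coordinates of $x$ have a nonsingular normal density multiplied by $E[\{\lambda(\tilde T)W(\tilde T)\}^\Delta S_{\tilde T}\mid x]$, with the times in $w$ held fixed. The normalizing constant does not depend on $\theta$.

Given these coordinates, $U$ is Gaussian, and its mean and covariance are continuous in $\theta$ in the supremum norm. By the shift formula and (A.1), the density is pointwise continuous in $\theta$. Scheffé's lemma gives $\|\nu_w\|\to0$ in total variation. By Hölder's inequality,
$$A(w)^4\le\|\nu_w\|^3\int e^{|z|^2/M_1}\,d|\nu_w|.$$
The integral is bounded in $L^2$, so $A_*\to0$. $\square$

### A.2 Proofs of Theorems

We begin with Theorem 3, which is used for Theorems 1 and 2.

**Proof of Theorem 3(a).** Constants here depend only on $m$, $L$ and $M_1$. The condition $r\le c$ allows us to assume that $n$ is large.

*Step 1: the prior.* Let $J_0\ge64$ be a large constant. If $J\le n\omega$ or $J<J_0$, fix any $\beta$ with $\|\beta\|^2=\omega$. In this case $\omega\le J_0r$.

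Otherwise draw $\beta\sim N(0,aI)$ with $a=2\omega/J$. In this case
$$an\le2,\qquad Ja^2n\le4r,\qquad P(\|\beta\|^2<\omega)\le8/J\le1/8.$$
It suffices to bound the $L^1$ distance between the two resulting laws of the data by $CA_*(nr^L)^{1/2}$.

*Step 2: interpolation.* Write $x=(x_1,\dots,x_n)$, and let $p_x$ be the density of all biomarkers given $x$, with $\beta$ integrated out. Let $x[i,z]$ be $x$ with its $i$th block replaced by $z$.

Draw the subjects from $(1-\theta)P+\theta Q$. Given the $w_i$, the $\theta$-derivative of the biomarker density is the conditional expectation of
$$D_x=\sum_i\int p_{x[i,z]}\,\nu_{w_i}(dz).$$
The distance is therefore at most $\sup_\theta E_\theta\|D_x\|_1$.

Call $x$ good if $\max_i|x_i|\le n^{1/4}$ and $\|x\|^2\le2M_1n$. Markov's inequality shows that this fails with probability at most $Ce^{-c\sqrt n}$. For every $x$ we have $\|D_x\|_1\le\sum_iA(w_i)$.

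Remove the part of $\nu_{w_i}$ outside $|z|\le n^{1/4}$. By polynomial interpolation, replace it with a signed measure on a fixed finite subset of the unit ball that has the same moments below order $L$. The resulting measure $\tilde\nu_i$ still annihilates polynomials of degree less than $L$. It satisfies
$$\|\tilde\nu_i-\nu_{w_i}\|\le CA(w_i)e^{-c\sqrt n},\qquad\int e^{|z|^2/(4M_1)}\,d|\tilde\nu_i|\le CA(w_i).$$

Discarding bad $x$ and making this replacement costs at most $CA_*ne^{-c\sqrt n}$. Since $r\ge1/n$, this is at most $CA_*(nr^L)^{1/2}$. For the modified function $\tilde D_x$, the Cauchy–Schwarz inequality gives
$$\|\tilde D_x\|_1^2\le\int\frac{\tilde D_x^2}{p_x}=\sum_{i,j}\iint k_{ij}(z-x_i,z'-x_j)\,\tilde\nu_i(dz)\,\tilde\nu_j(dz'),\tag{A.9}$$
where $k_{ij}(\xi,\zeta)=\int p_{x[i,x_i+\xi]}\,p_{x[j,x_j+\zeta]}/p_x$.

*Step 3: the kernel.* Put $e_{ii}=1$ and $e_{ij}=|x_i||x_j|/n$ for $i\ne j$. Let $B=\max(r^{-1/2},4n^{1/4})$, so that $B\le\sqrt n$. We claim that for good $x$ the kernel extends analytically to complex $\xi,\zeta$ of norm at most $B$, and that there
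$$|k_{ij}(\xi,\zeta)-1|\le e_{ij}\exp(Cr|\xi||\zeta|).\tag{A.10}$$
For fixed $\beta$ this is immediate, since $k_{ii}=\exp(\omega\xi^\top\zeta)$ and $k_{ij}=1$ for $i\ne j$.

Under the normal prior, the $J$ columns of the stacked data are independent $N(0,V_0)$, where $V_0=I+axx^\top$. Embed $\xi$ in block $i$ and $\zeta$ in block $j$. Let $V_1$ and $V_2$ be the covariances for $x+\xi$ and $x+\zeta$.

The real arguments in (A.9) have norm at most $2n^{1/4}$, so $\|V_l-V_0\|_{\rm op}=O(n^{-1/4})$ and the defining integral converges. The standard Gaussian calculation (see Cai et al., 2015) gives
$$k_{ij}=\det\{I-V_0^{-1}(V_1-V_0)V_0^{-1}(V_2-V_0)\}^{-J/2}.$$
Use the bilinear form $\langle f,f'\rangle=af^\top V_0^{-1}f'$, and put
$$p=\langle x,x\rangle,\quad u=\langle\xi,x\rangle,\quad v=\langle x,\zeta\rangle,\quad y=\langle\xi,\zeta\rangle.$$
We have $V_1-V_0=a[x\ \xi]\,\mathsf S\,[x\ \xi]^\top$, and similarly for $V_2$. The determinant therefore equals $\det(I_2-\mathsf{SGSG}^\top)$, where
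$$\mathsf S=\begin{pmatrix}0&1\\1&1\end{pmatrix},\qquad\mathsf G=\begin{pmatrix}p&v\\u&y\end{pmatrix}.$$
Expanding gives $k_{ij}=(1-q)^{-J/2}$ with
$$q=2py+2uv+2y(u+v)+y^2-(py-uv)^2.$$

This $q$ is a polynomial in $(\xi,\zeta)$. Since $V_0^{-1}=I-axx^\top/(1+a\|x\|^2)$, complex arguments of norm at most $B$ satisfy
$$|y|\le2ae_{ij}|\xi||\zeta|,\qquad|uv|\le a^2ne_{ij}|\xi||\zeta|,\qquad p,|u|,|v|,|y|\le Can\le C.$$
Thus $|q|\le Ca^2ne_{ij}|\xi||\zeta|$. This is at most $C\max(1/J,n^{-1/2})$, which is at most $1/2$ when $J_0$ and $n$ are large. So the extension is analytic and $|k_{ij}-1|\le e^{J|q|}-1$. Since $Ja^2n\le4r$ and $e_{ij}\le1$, convexity gives (A.10).

*Step 4: cancellation.* Expand $k_{ij}-1$ into polynomials that are homogeneous of degree $l$ in $\xi$ and $l'$ in $\zeta$. For the real arguments in (A.9), apply Cauchy's estimate to $k_{ij}(s\xi,t\zeta)-1$ with radii
$$R_1=\max(2,r^{-1/2}/|\xi|),\qquad R_2=\max(2,r^{-1/2}/|\zeta|).$$
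By (A.10), the $(l,l')$ term is at most
$$Ce_{ij}\exp\{Cr(|\xi|^2+|\zeta|^2)\}R_1^{-l}R_2^{-l'}.$$
The series converges uniformly, so it can be integrated term by term. Terms with $l<L$ or $l'<L$ integrate to zero in (A.9). The remaining terms sum to at most
$$Ce_{ij}(r|\xi||\zeta|)^L\exp\{Cr(|\xi|^2+|\zeta|^2)\}.$$

For small $r$, (A.9) is therefore at most $Cr^L\sum_{i,j}e_{ij}B_iB_j$, where $B_i=A(w_i)e^{|x_i|^2/(8M_1)}$. By Cauchy–Schwarz, $EB_i^2\le CA_*^2$ and $E(|x_i|B_i)\le CA_*$. Independence of the subjects gives $E\sum_{i,j}e_{ij}B_iB_j\le CnA_*^2$. Taking square roots completes the proof. $\square$

**Proof of Theorem 3(b).** The function $f(w)=E(x\mid w)$ is the same under both laws. On half of the sample, let $\hat\beta$ be the average of $Y_i^\top f(w_i)$. Lemma 1 gives $\kappa\ge c\sqrt\rho$ with probability tending to one.

On the other half, $z_i=Y_i\hat\beta/\|\hat\beta\|$ is $\kappa x_i$ plus standard normal noise. Let $\hat\kappa$ be the average of $f(w_i)^\top z_i/E|f|^2$. Then $\hat\kappa/\kappa\to1$ in probability.

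Choose a multi-index $\alpha$ of degree $L$ and a bounded function $b(w)$ such that $E\{b(w)x^\alpha\}$ differs between $P$ and $Q$. The Hermite polynomial $\mathrm{He}_\alpha$ satisfies $E\{\mathrm{He}_\alpha(z)\mid x\}=\kappa^Lx^\alpha$. The average of $b(w_i)\mathrm{He}_\alpha(z_i)/\kappa^L$ thus has mean $E\{b(w)x^\alpha\}$ and variance at most $C(1+\kappa^{-2})^L/n=O\{1/(n\rho^L)\}$. Replacing $\kappa$ by $\hat\kappa$ gives a consistent test. $\square$

**Proof of Theorem 1.** *Sufficiency.* Let $\psi$ be the cumulant generating function of $X(0)-EX(0)$. If $X'$ and $X''$ are independent copies of this variable, then
$$\psi''(u)=\tfrac12e^{-2\psi(u)}E\{(X'-X'')^2e^{u(X'+X'')}\}.$$
Cauchy–Schwarz, the unit variance and the tail bound give $\psi''\ge c$ on $[0,M]$. In particular $\psi'(\gamma)\ge c$.

By (C3), $X(t)\to X(0)$ and $S_t\to1$ in every $L^p$ as $t\to0$, uniformly over $\mathcal D$. Here $S_t=P(T>t\mid X)$. Hölder's inequality then gives $G(s,t)\to\psi'(\gamma)$ uniformly as $s\le t\to0$.

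Choose $\delta_0$ so that $G\ge c$ for $s\le t\le2\delta_0$. By (4), $\hat\beta$ has the form in Lemma 1, and $\hat a$ is consistent for $\{H(2\delta_0)-H(\delta_0)\}\bar G_{12}\ge c$. We may therefore condition on the first half and assume that $\kappa\ge c\sqrt\rho$. At each remaining visit, $z/\kappa$ equals $X$ plus an independent normal error of variance at most $C/\rho$.

The statistics of Section 2.2 are smooth functions of $\hat H$ and of averages over independent subjects. Their population denominators are at least $c\delta^2$, and $\hat H$ has uniform error $O_p(n^{-1/2})$. For the bandwidths used below, Chebyshev's inequality gives
$$\hat G_{ab}/\kappa=\bar G_{ab}+O_p\{\delta^{-2}(n\rho)^{-1/2}\}.\tag{A.11}$$
As $\delta\to0$, it also gives
$$\hat v/\kappa^2=1+o(1)+O_p\{\delta^{-2}(n\rho^2)^{-1/2}\},\qquad\hat k_l/\kappa^l=\psi^{(l)}(0)+o(1)+O_p\{\delta^{-2}(n\rho^l)^{-1/2}\}\tag{A.12}$$
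for each fixed $l\ge3$. The errors do not affect these limits, because they are independent across visits and have no cumulants beyond the second.

For (a), $g$ and $h$ are Lipschitz and bounded below. The weighted center of $I_a$ is therefore $(a-1/2)\delta+O(\delta^2)$. The term in $s+t$ of (A.3) cancels in the contrast, leaving
$$\bar\Gamma_{12}-2\bar\Gamma_{13}+\bar\Gamma_{23}=\gamma^2h(0)(e^{\gamma^2}-1)\delta+O(\delta^2).$$
Also $H(\delta)\bar\Gamma_{12}=\gamma^2h(0)\delta+O(\delta^2)$. With $\delta=1/\log(n\rho)$, the error in (A.11) is $o_p(\delta)$. Hence $\hat\gamma_{\mathcal S}$ is uniformly consistent.

For (b), normality gives $\psi'(\gamma)=\gamma$. Consistency of $\hat\gamma_{\mathcal G}$ follows from (A.11) and (A.12).

For (c), take $\delta=1/\log n$. Then $\hat G_{12}/\sqrt{\hat v}$ is consistent for $\psi'(\gamma)$, and $\hat k_l/\hat v^{l/2}$ is consistent for $\psi^{(l)}(0)$ for every fixed $l\ge3$. Together with $\psi'(0)=0$ and $\psi''(0)=1$, these give uniformly consistent estimates $\hat m_l$ of the central moments of $X(0)$. Put
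$$\hat\psi'_L(u)=\frac{\sum_{l=0}^L\hat m_{l+1}u^l/l!}{\sum_{l=0}^L\hat m_lu^l/l!}.$$
By the tail bound, the population version converges to $\psi'$ as $L\to\infty$, uniformly on $[0,M]$ and over $\mathcal D$. A diagonal argument gives a sequence $L_n\to\infty$ for which $\hat\psi'_{L_n}$ is uniformly consistent in the supremum norm. Minimize $|\hat\psi'_{L_n}(u)-\hat G_{12}/\sqrt{\hat v}|$ over $[0,M]$. Since $\psi''\ge c$, the minimizer is uniformly consistent.

*Necessity.* If the condition in (a) fails, $nr$ is bounded along a subsequence. Apply (7) with $L=1$ to Example 1, taking a small fixed difference $\gamma_1-\gamma_2$.

If the condition in (b) fails, $nr^2$ is bounded along a subsequence. By Lemma 4, there are fixed $\theta\ne\theta'$ for which $A_*$ is so small that the right side of (7), with $L=2$, is at least $1/4$.

If the condition in (c) fails for $L_0$, then $nr^{L_0+2}\to0$ along a subsequence. Apply (7) to Example 4 with $L=L_0+2$.

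The last assertion follows from (7) and Example 3. $\square$

**Proof of Theorem 2.** Fix $\delta$ as in Lemma 3. Let $\hat F_g$ be the empirical distribution of the visits in the window among subjects at risk at its end. Choose a member of $\mathcal R$ and a real $c'$ that minimize, to within $1/n$,
$$\max_{a,b}\frac{|\hat G_{ab}-c'\bar\Gamma'_{ab}|}{|\hat G_{1,2d+2}|}+\|\hat H-H'\|+\|\hat F_g-F_g'\|.$$
Restricting to a countable dense set of candidates makes this choice measurable. Let $\hat\gamma$ be the association parameter of the chosen model.

By (A.11), $\hat G_{1,2d+2}$ is of order $\kappa$, and the true model with $c'=\kappa/\gamma$ has criterion $O_p\{(n\rho)^{-1/2}\}$. So does the chosen model. The triangle inequality and Lemma 3, with $c_0=c'\gamma/\kappa$, give the upper bound.

For the lower bound, use Example 1 with $|\gamma_1-\gamma_2|=c_2(n\rho)^{-1/2}$ and $c_2$ small. If $r\le c$, apply (7). Otherwise $\rho$ is bounded below for large $n$. In that case fix $\beta$ and reveal the random intercepts. The Kullback–Leibler divergence between the complete samples is at most $Cn(\gamma_1-\gamma_2)^2\le Cc_2^2$, and Pinsker's inequality gives the result. $\square$

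**Proof of Theorem 4.** (a) We may assume that $\rho<1$. If $J\le n\omega$ or $J\le16\log n$, fix $\beta$ with $\|\beta\|^2=\omega$. In this case $\omega\le\rho+16n^{-1}\log n$. Otherwise draw $\beta\sim N(0,aI)$ with $a=2\omega/J$. The chi-square tail bound then gives $P(\|\beta\|^2<\omega)\le e^{-J/16}\le1/n$.

Reveal the latent values $x$ of the training sample. The posterior of $\beta$ is $N(\bar\beta,vI)$. For fixed $\beta$, we have $v=0$ and $\|\bar\beta\|^2=\omega$. Under the normal prior, $v\le a$, $Ja^2\le4\rho$ and $E\|\bar\beta\|^2\le Ja^2E\|x\|^2\le C\rho$.

The new subject's $D$ is independent of the training sample and of its own visit times before $s$. By Pinsker's inequality, the Bayes gain is at most half the conditional mutual information between $D$ and the new biomarkers. That information is at most the expected divergence from pure noise of the new biomarkers, given their latent values $x_0$. This expected divergence is
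$$E\Big[\tfrac12|x_0|^2\|\bar\beta\|^2+\tfrac J2\{v|x_0|^2-\log(1+v|x_0|^2)\}\Big]\le C(\rho+n^{-1}\log n).$$
Gains are at least $-1$, so removing the prior mass on $\|\beta\|^2<\omega$ changes the bound by $O(1/n)$.

(b) Let $Z$ be the sum of a subject's scores before $s$, and condition on $T>s$. By assumption, $\operatorname{Cov}(Z,D)=c_3\kappa$ for a constant $c_3\ne0$. If $\sigma^2\le1$ is the error variance of a score, then $\operatorname{Var}Z\asymp\kappa^2+\sigma^2$ and $EZ^4\le C(\kappa^2+\sigma^2)^2$. By Lemma 1, the best linear predictor from $Z$ has gain $c_3^2\kappa^2/\operatorname{Var}Z\ge c\rho$ with probability tending to one.

Its coefficients are determined by $p_0$, the mean and variance of $Z$, and
$$\operatorname{Cov}(Z,D)=(1-p_0)\{E(Z\mid T>s)-E(Z\mid T>t)\}.$$
Estimate these on the second half, using the Kaplan–Meier estimator and risk set averages. After standardizing $Z$, the errors are $O_p(n^{-1/2})$. The resulting loss in gain is $O_p(1/n)=o_p(\rho)$. Truncating the prediction to $[0,1]$ can only increase the gain. $\square$
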